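# Learning Hadamard Products of Deterministically Recognizable Tree Series — The Limits of Multiplicative Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Maletti's learning algorithm for deterministic weighted tree automata (wta) can be made polynomial in the size of a Hadamard factorization of the taught series. Over every infinite commutative semifield, the answer is negative for all learners that, like his, handle weights only by multiplication, inversion, and equality tests. Fix $k\geq 2$ and a suitable alphabet of maximal rank $r$. Products of $k$ deterministic wta with $n$ states each then require $n^{\Omega(rk)}$ steps, so the exponent of his algorithm is optimal up to a constant factor. If the factors are all-accepting and lack no transition, then the optimal exponent lies between $k$ and $k+2r-1$, where only queries and semifield operations are counted. For such factors over the tropical semifield, the additive operation can speed up learning exponentially. For such factors with weights in prime-order subgroups of prime fields, polynomial-time learning with monomial hypotheses is equivalent to computing discrete logarithms.

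## 1 Introduction

We study the cost of learning a tree series that is a product of simple ones. The setting is query learning in the sense of Angluin [1]. A teacher knows a series $\psi$, reports single coefficients of it, and answers each wrong hypothesis with a counterexample.

Drewes and Vogler [6] learn deterministic *all-accepting* wta over commutative semifields. They justify this restriction with a decomposition: every deterministically recognizable series is the Hadamard (i.e., pointwise) product of an all-accepting series and a Boolean one. Maletti [11, Sect. 4] objects that the teacher does not reveal the factors. In particular, the coefficients erased by the Boolean factor would have to be guessed. His algorithm therefore learns the product as a whole, in time polynomial in the size of its minimal deterministic wta and of the counterexamples. The refinements in [5] also construct that wta.

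This becomes expensive when there are more factors, for example one for each constraint that scores a syntax tree. With $k$ factors of $n$ states each, the product automaton has $n^k$ states and up to $n^{rk}$ transitions for a symbol of rank $r$. We ask whether a learner that may submit succinct hypotheses can avoid this growth.

The algorithm of [11] works over every commutative semifield because it only multiplies and inverts weights and tests them for equality. We call such learners *multiplicative*, and we count their queries and semifield operations. For fixed $k$ and a fixed alphabet of maximal rank $r$, the bounds are as follows. Here $s$ is the size of the largest counterexample, and a *total* factor is all-accepting and lacks no transition.

| factors | algorithm of [11] | our algorithm | our lower bound |
|---|---|---|---|
| total | $\mathcal O(s\,n^{(2r+1)k})$ | $\mathcal O(s\,n^{k+2r-1}\log n)$ | $\Omega\big((n/\log^2 n)^{k}\big)$ |
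| arbitrary | $\mathcal O(s\,n^{(2r+1)k})$ | — | $\Omega\big((n/\log^2 n)^{\lfloor k/2\rfloor\lceil r/2\rceil}\big)$ |

The lower bounds use an alphabet of $r+3$ symbols and hold over every infinite commutative semifield. They rest on no unproven assumption, allow randomization, and hold even if the teacher returns smallest counterexamples. Our algorithm shows that the exponent in the first of them is optimal up to an additive term independent of $k$. Its bookkeeping, which is not counted, is not efficient.

The two rows give the objection of [11] a quantitative form. The hard series of the second row arise from those of the first by multiplication with Boolean factors that the learner knows in advance. Merely erasing coefficients thus raises the exponent from $k+\mathcal O(r)$ to $\Theta(rk)$.

We also examine what a learner gains by looking inside the weights. It is observed in [11] that deterministic wta have no real use for addition. Their learners do: over the tropical semifield, addition reduces an exponential cost to a polynomial one (Corollary 14). In prime-order subgroups of prime fields we allow arbitrary computation on the bits of the weights. Learning products of total factors with monomial hypotheses in polynomial time is then equivalent to computing discrete logarithms (Theorem 15).

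Let us relate these results to earlier work. Compositional learners are known for machines whose component outputs are observed separately [14, 9] and for systems that decompose along their alphabet [8]. Our teacher reveals only the product. The closest negative result is due to Angluin and Kharitonov [2], who show under cryptographic assumptions that intersections of deterministic automata cannot be learned in polynomial time. That result concerns Boolean factors, so it does not apply to total factors, and it does not determine an exponent. The query lower bounds of Marušić and Worrell [12] for wta over fields are linear in the size of the target. Our hard series have small descriptions, and the difficulty lies in finding relations among their coefficients. The proofs use the generic group method of Shoup [17] and Maurer [13]. Other borrowed ideas are credited where they occur.

Five sections follow. Section 2 fixes notation, and Sect. 3 introduces the series and the learners. The lower bounds are proved in Sect. 4 and the upper bound in Sect. 5. In Sect. 6 we turn to learners that can take logarithms.

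## 2 Preliminaries

The set $\{l,\dots,u\}$ of integers is written $[l,u]$, and $\mathbb Z_h$ is the ring of integers modulo $h$. For a ranked alphabet $\Sigma$, the set of $\Sigma$-trees is $T_\Sigma$. The size of a tree is its number of nodes. We fix an enumeration of $T_\Sigma$ by nondecreasing size and use it to speak of the *first* tree with some property. The maximal rank in $\Sigma$ is $r\geq1$. Constants hidden in asymptotic notation may depend on $\Sigma$.

A *commutative semifield* $(A,+,\cdot,0,1)$ is a commutative semiring in which $A\setminus\{0\}$ is a group under multiplication. Examples are all fields and the tropical semifield $(\mathbb Z\cup\{\infty\},\min,+,\infty,0)$. We agree that $0^{-1}=0$ and $0^0=1$. A *tree series* is a mapping $\psi\colon T_\Sigma\to A$, whose value at $t$ is written $(\psi,t)$. The *Hadamard product* is given by $(\psi\cdot\varphi,t)=(\psi,t)\cdot(\varphi,t)$.

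**Lemma 1.** *Every infinite commutative semifield has a nonzero element of infinite multiplicative order or elements of arbitrarily large prime order.*

*Proof.* Suppose that all nonzero elements have finite order. Let $x\notin\{0,1\}$ have order $e$, and let $y=1+x+\dots+x^{e-1}$. Then $xy=y$, which forces $y=0$. So $1$ has an additive inverse, and $A$ is a field. Its characteristic $p$ is positive, since otherwise $2$ has infinite order. Being infinite and algebraic over $\mathbb Z_p$, it has subfields of order $p^e$ for arbitrarily large $e$. By Zsigmondy's theorem [19], $p^e-1$ has a prime divisor larger than $e$ whenever $e>6$. The multiplicative group of that subfield has an element of this prime order. □

For an element $g$ of infinite order, let $\mathbb F_g=\mathbb Q$. For an element $g$ of prime order $\pi$, let $\mathbb F_g=\mathbb Z_\pi$. Exponents of $g$ are regarded as elements of $\mathbb F_g$.

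We also use the Schwartz–Zippel lemma [16]. A nonzero polynomial of total degree at most $\ell$ over a field vanishes with probability at most $\ell/h$ if its arguments are drawn independently and uniformly from a set of $h$ elements.

## 3 Products and Multiplicative Learners

A *wta* has a finite set of states, some of them final, and transitions $\sigma(q_1,\dots,q_\rho)\to q$ with nonzero weights, where $\sigma$ has rank $\rho$. The weight of a run is the product of the weights of its transitions. The recognized series maps a tree to the sum of the weights of its runs that end in a final state.

A wta is *deterministic* if each left-hand side occurs in at most one transition, and *Boolean* if all transitions have weight $1$. We call it *total* if each left-hand side occurs in exactly one transition and all states are final. A total wta assigns a nonzero coefficient to every tree.

We write $\mathrm{Det}(n,k)$ for the class of Hadamard products of $k$ series that are each recognized by a deterministic wta with at most $n$ states. The subclass $\mathrm{Tot}(n,k)$ is obtained by requiring total wta. Both classes grow with $k$, because the constant series $1$ has a total wta with one state.

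**Definition 2 (cf. [11, Sect. 6] and [13]).** *A* multiplicative learner *is a possibly randomized procedure with a store of semifield elements that it cannot inspect. In one* step *it may*

1. *store a constant of its choice, the product of two stored elements, or the inverse of a stored element;*
2. *test two stored elements for equality;*
3. *ask a* coefficient query *for a tree $t$, which stores $(\psi,t)$; or*
4. *ask an* equivalence query *for a* monomial hypothesis. *Such a hypothesis consists of stored elements $b_1,\dots,b_M$ and a mapping $v\colon T_\Sigma\to\mathbb Z^M$, and it denotes the series $t\mapsto\prod_{i}b_i^{v(t)_i}$. The teacher approves it with $\bot$ if it equals $\psi$, and otherwise returns a tree on which the two differ.*

*The* cost *of a run is its number of steps. All other computation is free.*

The learner knows the semifield, $\Sigma$, $n$, and $k$. It obtains information about $\psi$ only from test outcomes and counterexamples.

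Every deterministic wta with stored weights is a monomial hypothesis: $v(t)$ counts the uses of each transition and selects a stored $0$ if $t$ is rejected. So is every Hadamard product of such wta. A hypothesis of any size is submitted in one step, so our lower bounds are not caused by the size of the output.

**Theorem 3 (see [11, Corollary 17 and Theorem 21]).** *A multiplicative learner learns $\mathrm{Det}(n,k)$ at cost $\mathcal O(s\,n^{(2r+1)k})$.*

Indeed, the algorithm of [11] is multiplicative and takes time $\mathcal O(sm^2n'r)$ if the minimal deterministic wta has $n'$ states and $m$ transitions. The product construction gives $n'\leq n^k$ and hence $m\leq \mathrm{card}(\Sigma)\,n^{rk}$.

We say that a class *needs $T$ steps* if the following holds for the teacher who always returns the first counterexample. For every multiplicative learner there is a series in the class such that, with probability at least $1/2$, no hypothesis is approved during the first $T$ steps.

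Only infinite semifields are of interest here. Over a fixed finite one, every series is a monomial hypothesis, and a stored element is identified by constantly many tests. The halving algorithm [10] then has cost polynomial in $n$ and $k$.

## 4 Lower Bounds

Let $\Delta_r$ consist of nullary symbols $\alpha_1,\dots,\alpha_r$, unary symbols $\beta_0,\beta_1$, and a further symbol $\sigma$ of rank $r$. Fix integers $\ell\geq1$ and $h\geq2$, and let $X=\{0,1\}^\ell$. For $x=(x_1,\dots,x_r)\in X^r$, let $t_x$ be the tree with root $\sigma$ whose $j$th direct subtree is
$$\beta_{x_{j,\ell}}(\cdots\beta_{x_{j,1}}(\alpha_j)\cdots).$$

**Definition 4.** *A* key *is a tuple $a=(a_1,\dots,a_r)\in(\mathbb Z_h^\ell)^r$. For $x\in X^r$ let*
$$a(x)=(\langle a_1,x_1\rangle,\dots,\langle a_r,x_r\rangle)\in\mathbb Z_h^r .$$
*Given $w\colon\mathbb Z_h^r\to A\setminus\{0\}$, the series $\varphi_{a,w}$ maps a tree $t$ to the product of the values $w(a(x))$ over all occurrences in $t$ of subtrees of the form $t_x$.*

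This series is recognized by a total wta with $r(\ell+1)h+1$ states, namely the elements of $[1,r]\times[0,\ell]\times\mathbb Z_h$ and a sink. We take the transitions $\alpha_j\to(j,0,0)$ and
$$\beta_b((j,i,z))\to(j,\,i+1,\,z+b\,a_{j,i+1})\qquad\text{for } i<\ell .$$
All other left-hand sides lead to the sink. The transition for $\sigma((1,\ell,z_1),\dots,(r,\ell,z_r))$ has weight $w(z_1,\dots,z_r)$, and all remaining weights are $1$.

A multiplicative learner can only check relations $\prod_x(\psi,t_x)^{R(x)}=c$. For a mapping $R$ from a set $D\subseteq X^r$ to a field, let
$$R_a(z)=\sum_{x\in D,\ a(x)=z}R(x).$$
This is the exponent with which $w(z)$ enters the relation. We show that these exponents rarely all vanish, however long the relation is.

Call $D$ *$\kappa$-determined* if any two of its tuples that agree in $\kappa$ positions are equal. For $\kappa\in[1,r]$ let
$$\varepsilon=\big(r2^{r-1}\ell/h\big)^{r-\kappa+1}.$$

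**Lemma 5.** *Let $D\subseteq X^r$ be $\kappa$-determined, let $\mathbb F$ be a field whose characteristic does not divide $h$, and let $R\colon D\to\mathbb F$ be nonzero. For a uniformly random key $a$, the probability that $R_a=0$ is at most $\varepsilon$.*

*Proof.* Extend $\mathbb F$ by a primitive $h$th root of unity $\zeta$. For a mapping $f$ on $D$ and $J\subseteq[1,r]$, let $f_J$ map each $y\in X^J$ to the sum of $f(x)$ over all $x\in D$ that restrict to $y$.

We draw $a_1,\dots,a_r$ one after the other. After stage $j$ we have a set $G\subseteq[1,j]$ and the mapping
$$f(x)=R(x)\cdot\prod_{i\in G}\zeta^{\langle a_i,x_i\rangle},$$
and we maintain the invariant
$$f_J\neq0\quad\text{for every }J\subseteq[j+1,r]\text{ with }\mathrm{card}(J)=\kappa-\mathrm{card}(G). \tag{1}$$
Initially $j=0$ and $G=\emptyset$. Then (1) holds because restriction to $\kappa$ positions is injective on $D$. We stop as soon as $\mathrm{card}(G)=\kappa$.

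At stage $j$, let $f'(x)=f(x)\zeta^{\langle a_j,x_j\rangle}$. The stage *fails* if $f'_J=0$ for some $J\subseteq[j+1,r]$ with $\mathrm{card}(J)=\kappa-\mathrm{card}(G)-1$. If it fails, we keep $G$. Otherwise we add $j$ to $G$. In both cases (1) is preserved.

Consider one such set $J$. By (1) for the previous stage, there is $y\in X^J$ such that the multilinear polynomial
$$P(Z_1,\dots,Z_\ell)=\sum_{u\in X}f_{\{j\}\cup J}(u,y)\,Z_1^{u_1}\cdots Z_\ell^{u_\ell}$$
is nonzero. Since $f'_J(y)=P(\zeta^{a_{j,1}},\dots,\zeta^{a_{j,\ell}})$, we have $f'_J=0$ with probability at most $\ell/h$. Whatever happened earlier, the stage thus fails with probability at most $2^{r-1}\ell/h$.

Let $d=r-\kappa+1$. The probability that at least $d$ stages fail is at most $\binom rd(2^{r-1}\ell/h)^d\leq\varepsilon$. If fewer fail, then $G$ reaches cardinality $\kappa$. In that case (1) for $J=\emptyset$ yields
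$$0\neq\sum_{x\in D}f(x)=\sum_{z\in\mathbb Z_h^r}R_a(z)\prod_{i\in G}\zeta^{z_i},$$
and so $R_a\neq0$. □

A relation among the coefficients of a product has to survive all factors simultaneously. This is the source of the exponent $k$ in the next statement.

**Proposition 6.** *Let $D\subseteq X^r$ be $\kappa$-determined. Let $\chi$ be the characteristic series of $\{t_x\mid x\in D\}$; if $D=X^r$, we also allow the constant series $\chi=1$. Let $W=\lceil\varepsilon^{-k}\rceil$, and let $g\in A\setminus\{0\}$ have infinite order or prime order larger than $\max(h,W)$. The class of all series*
$$\psi=\chi\cdot\varphi_{a^1,w^1}\cdots\varphi_{a^k,w^k}$$
*in which each $w^i$ takes values in $\{g^0,\dots,g^{W-1}\}$ needs*
$$T=\min\{\mathrm{card}(D),\lfloor\varepsilon^{-k}/4\rfloor\}$$
*steps. In the runs that witness this, the counterexamples of the first $T$ steps have size at most $r(\ell+1)+1$.*

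*Proof.* Let $w^i(z)=g^{\omega^i(z)}$. Choose all keys $a^i$ and all exponents $\omega^i(z)\in[0,W-1]$ independently and uniformly. By averaging, it suffices to fix the random bits of the learner and to prove the claim for this random target.

*Formal values.* Write $y_x=(\psi,t_x)=\prod_i w^i(a^i(x))$ for $x\in D$. A *formal value* is $0$ or a pair $(c,R)$, where $c\in A\setminus\{0\}$ and $R$ is an integer vector indexed by $D$. If $g$ has finite order, then $R$ is reduced modulo that order. The pair evaluates to $c\cdot\prod_x y_x^{R(x)}$. Formal values are multiplied and inverted in the obvious way, and evaluation respects these operations.

By Definition 4, every coefficient of $\psi$ is $0$ or a product of values $y_x$ with $x\in D$. It therefore has a formal value that does not depend on the random choices. For $t_x$ with $x\in D$, this value is $(1,e_x)$, where $e_x$ is the unit vector.

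*The formal run.* We run the learner for $T$ steps on formal values. Tests are answered by formal equality. An equivalence query is answered by the first tree on which the hypothesis and $\psi$ have different formal values.

Such a tree exists. Fewer than $\mathrm{card}(D)$ coefficient queries precede the equivalence query, so the vectors of all stored values lie in a proper subspace of $\mathbb F_g^D$. The vectors of all values of the hypothesis lie in the same subspace. Some $e_x$ lies outside it, so the hypothesis is formally wrong on $t_x$. The returned tree is no larger than $t_x$, which has size $r(\ell+1)+1$.

The formal run is independent of the target and contains no approval. Each of its steps asserts the inequality of at most one pair of distinct formal values. If all these pairs have distinct evaluations, then the actual run agrees with the formal run. In particular, the returned tree is the actual first counterexample, because formal equality on the earlier trees implies actual equality.

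*Accidental equality.* Fix two distinct formal values. Their evaluations can agree only if they are $(c',R')$ and $(c'',R'')$ with $R=R'-R''\neq0$. Agreement then means that
$$g^{\sum_{i=1}^k\sum_z R_{a^i}(z)\,\omega^i(z)}=c''\cdot(c')^{-1}.$$
By Lemma 5 and the independence of the keys, all $R_{a^i}$ vanish over $\mathbb F_g$ with probability at most $\varepsilon^k$. Otherwise some $R_{a^i}(z)$ is nonzero. Once the other exponents are fixed, at most one of the $W$ choices of $\omega^i(z)$ satisfies the equation.

Each pair thus agrees with probability at most $\varepsilon^k+1/W\leq2\varepsilon^k$. The two runs differ with probability at most $2T\varepsilon^k\leq1/2$. □

It remains to choose the parameters. With total factors we take $D=X^r$. With Boolean factors we can confine the support to an error-correcting code, on which relations are much less likely.

**Theorem 7.** *Let the semifield be infinite and commutative, and let the alphabet be $\Delta_r$.*

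1. *For fixed $r$ and $k$, the class $\mathrm{Tot}(n,k)$ needs $\Omega\big((n/\log^2n)^k\big)$ steps.*
2. *For fixed $r$ and $k$, the class $\mathrm{Det}(n,2k)$ needs $\Omega\big((n/\log^2n)^{k\lceil r/2\rceil}\big)$ steps. This holds even if $k$ factors are total and the other $k$ are Boolean and known to the learner.*
3. *For $r=1$ and every $k\geq2$, the class $\mathrm{Tot}(2k^2+2k+1,\,k)$ needs $2^{k-2}$ steps.*

*Proof.* Lemma 1 provides the element $g$ required in Proposition 6. For the first two items, let $\nu$ be the largest integer with $r(k\nu+1)2^\nu+1\leq n$. Let $h=2^\nu$ and $\ell=k\nu$. Then $h/\ell=\Theta(n/\log^2n)$, and each $\varphi_{a,w}$ has a total wta with at most $n$ states. We may assume that $n$ is so large that $h\geq r2^{r-1}\ell$.

For Item 1, take $D=X^r$, $\kappa=r$, and $\chi=1$. Then $\mathrm{card}(D)\geq h^k$ and $\varepsilon^{-k}=\Omega((h/\ell)^k)$.

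For Item 2, let $\kappa=\lceil r/2\rceil$. Identify $\{0,1\}^\nu$ with the field of order $h$, and fix $r$ distinct points in it. Let $C$ be the Reed–Solomon code formed by the values at these points of the polynomials of degree less than $\kappa$. It has $h^\kappa$ words, and any $\kappa$ positions determine a word.

Cut every element of $X$ into $k$ blocks of $\nu$ bits. Let $D$ contain those $x\in X^r$ such that, for every $i\in[1,k]$, the $i$th blocks of $x_1,\dots,x_r$ form a word of $C$. Then $D$ is $\kappa$-determined and $\mathrm{card}(D)=h^{\kappa k}$.

A deterministic Boolean wta checks the condition for one index $i$. On each branch it records the leaf symbol, the number of bits read, and the bits of the $i$th block read so far. On $\sigma$ it enters its only final state if the branches have the required leaves and length and their blocks form a word of $C$. No transition leaves the final state. This takes at most $r(\ell+1)h+1\leq n$ states. The product of these $k$ wta recognizes the characteristic series $\chi$ of Proposition 6. Since $r-\kappa+1\geq\kappa$, we obtain $T=\Omega((h/\ell)^{\kappa k})$.

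For Item 3, take $\ell=k$, $h=2k$, $D=X$, $\kappa=1$, and $\chi=1$. Then $\varepsilon=1/2$ and $\mathrm{card}(D)=2^k$. □

For $k\geq2$, Item 2 yields the exponent $\lfloor k/2\rfloor\lceil r/2\rceil\geq rk/6$ for $\mathrm{Det}(n,k)$. Hence the exponent in Theorem 3 is optimal up to an absolute constant factor.

Each series used for Item 3 has a deterministic wta with $\mathcal O(2^k)$ transitions, which simply remembers the bits it has read. On these series a multiplicative learner pays a constant fraction of the size of the minimal wta, although a factorization has size polynomial in $k$.

## 5 Learning Algorithm

We now show that, for total factors, the rank affects the exponent only additively. Let $\Sigma$ be arbitrary, and let $\psi$ be the product of the series of total wta $M_1,\dots,M_k$. After adding unreachable states, each has the state set $[1,n]$.

A *skeleton* is a $k$-tuple of total unweighted transition tables on $[1,n]$. There are at most $n^{k\,\mathrm{card}(\Sigma)\,n^r}$ skeletons, and $S^*$ denotes that of $M_1,\dots,M_k$. Let $S$ be a skeleton and $I\subseteq[1,k]$ a nonempty interval. We write $t\sim_{S,I}u$ if $t$ and $u$ reach the same state in the $i$th table of $S$ for every $i\in I$. This equivalence has at most $n^{\mathrm{card}(I)}$ classes.

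As in [6], the weight of the last transition can be observed. For $t=\sigma(t_1,\dots,t_\rho)$ let
$$\lambda(t)=(\psi,t)\cdot\prod_{j=1}^{\rho}(\psi,t_j)^{-1}.$$
Then $\lambda(t)$ is the product of the weights that $M_1,\dots,M_k$ use at the root of $t$, and it can be stored in $\mathcal O(1)$ steps. Conversely, $(\psi,t)$ is the product of $\lambda(u)$ over all occurrences of subtrees $u$ in $t$.

**Definition 8.** *A* guess *for $t=\sigma(t_1,\dots,t_\rho)$ consists of a set $J\subseteq[1,\rho]$, a partition $(I_j)_{j\in J}$ of $[1,k]$ into nonempty intervals, and trees $(u_j)_{j\in J}$. A skeleton $S$* supports *the guess if $t_j\sim_{S,I_j}u_j$ for every $j\in J$. For $K\subseteq J$, the tree $t^K$ results from $t$ by replacing $t_j$ with $u_j$ for every $j\in K$.*

**Lemma 9.** *If $S^*$ supports a guess for $t$, then*
$$\lambda(t)=\prod_{\emptyset\neq K\subseteq J}\lambda(t^K)^{(-1)^{\mathrm{card}(K)+1}}. \tag{2}$$

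*Proof.* Let $i\in I_j$. For every $K\subseteq J\setminus\{j\}$, the wta $M_i$ uses the same transition at the roots of $t^K$ and $t^{K\cup\{j\}}$. So its contribution to $\prod_{K\subseteq J}\lambda(t^K)^{(-1)^{\mathrm{card}(K)}}$ cancels. Every $i$ lies in some $I_j$, and thus this product is $1$. □

*Example 10.* Let $r=k=2$. If $M_1$ does not distinguish $t_1$ from $u_1$, and $M_2$ does not distinguish $t_2$ from $u_2$, then
$$\lambda(\sigma(t_1,t_2))=\lambda(\sigma(u_1,t_2))\cdot\lambda(\sigma(t_1,u_2))\cdot\lambda(\sigma(u_1,u_2))^{-1}.$$
Only two states have to be matched, whereas a left-hand side of the product automaton comprises four. The code in Theorem 7(2) obstructs this device by removing mixed trees from the support. ∎

We select guesses by a vote among the remaining skeletons, in the spirit of the halving algorithm [10]. The next lemma supplies the candidates.

**Lemma 11.** *Let $V_0$ be a nonempty set of skeletons and $I$ a nonempty interval. There is a set $E_I$ of at most $4r\,n^{\mathrm{card}(I)}$ trees with the following property. For every tree $t$, at most $\mathrm{card}(V_0)/(4r)$ skeletons $S\in V_0$ admit no $e\in E_I$ with $t\sim_{S,I}e$.*

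*Proof.* Start from the empty set, and add violating trees as long as there are any. Consider the number of classes of $\sim_{S,I}$ that meet $E_I$, averaged over $S\in V_0$. Each addition raises it by more than $1/(4r)$, and it never exceeds $n^{\mathrm{card}(I)}$. □

Fix $V_0$ and such sets $E_I$. The *level* of a tree $u$ is the least value of $\mathrm{card}(I)-1$ with $u\in E_I$, and it is $k$ if there is no such $I$. The *width* of a tree is the sum of the levels of its direct subtrees, which is at most $rk$. Trees of width less than $k$ are *basic*. This selection resembles the sparse grids of Smolyak [18].

The direct subtrees of a basic tree lie in sets $E_I$ whose intervals have total length at most $k+r-1$. There are at most $k^2$ intervals, so the number of basic trees is at most
$$\mathrm{card}(\Sigma)\,k^{2r}(4r)^r\,n^{k+r-1}. \tag{3}$$

Let $V\subseteq V_0$ contain more than half of $V_0$. We assign a guess to every non-basic tree $t=\sigma(t_1,\dots,t_\rho)$. Choose integers $d_j\geq0$ with sum $k$ such that $d_j$ is at most the level of $t_j$. Let $J=\{j\mid d_j>0\}$, and cut $[1,k]$ into intervals $I_j$ of lengths $d_j$ for $j\in J$.

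There are at most $(4r)^rn^k$ ways to choose trees $u_j\in E_{I_j}$. By Lemma 11, at most $\mathrm{card}(V_0)/4$ skeletons of $V_0$ support none of them. Hence some choice is supported by at least
$$\frac{\mathrm{card}(V_0)}{4(4r)^r\,n^k} \tag{4}$$
skeletons of $V$, and we assign such a choice to $t$.

The level of $u_j$ is at most $d_j-1$, so $t^K$ has smaller width than $t$ whenever $K\neq\emptyset$. We can therefore define $\lambda_V$ by induction on the width. It equals $\lambda$ on basic trees. On every other tree it is given by (2) for the assigned guess, with $\lambda_V$ in place of $\lambda$.

Finally, let $(H_V,t)$ be the product of $\lambda_V(u)$ over all occurrences of subtrees $u$ in $t$. This is a monomial hypothesis in the values of $\lambda$ on the basic trees.

**Algorithm 1** Learn a product of $k$ total wta with $n$ states

```
1: V ← set of all skeletons
2: loop                                          {one phase}
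3:    V0 ← V and choose the sets E_I for V0
4:    store λ(t) for every basic tree t
5:    while card(V) > card(V0)/2 do              {one round}
6:       t ← EQUAL?(H_V)
7:       if t = ⊥ then return H_V
8:       test (2) for every guess used in evaluating H_V on t
9:       remove from V all supporters of one failed guess
```

**Theorem 12.** *For every commutative semifield, every fixed alphabet, and $n\geq2$, Algorithm 1 is a deterministic multiplicative learner for $\mathrm{Tot}(n,k)$ of cost at most $s\cdot2^{\mathcal O(k)}\cdot n^{k+2r-1}\log n$.*

*Proof.* Let $t$ be a counterexample. If all tests in Line 8 succeeded, then induction on the width would give $\lambda_V(u)=\lambda(u)$ for all trees $u$ met in the evaluation. This would imply $(H_V,t)=(\psi,t)$. So a failed guess exists. By Lemma 9, the skeleton $S^*$ is never removed.

Every completed phase halves $V$, so there are at most $1+k\,\mathrm{card}(\Sigma)\,n^r\log_2n$ phases. By (4), a phase has at most $2(4r)^rn^k+1$ rounds. Hence the algorithm terminates, and it does so with an approved hypothesis.

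By (3), Line 4 costs $\mathcal O(k^{2r}n^{k+r-1})$. For one subtree of a counterexample, the recursion for $\lambda_V$ has depth at most $rk$ and branching less than $2^r$. It thus uses at most $2^{r^2k}$ guesses, and each is tested in $\mathcal O(1)$ steps. A phase therefore costs
$$\mathcal O\big(k^{2r}n^{k+r-1}+s\,2^{r^2k}n^k\big),$$
and multiplication by the number of phases gives the bound. □

## 6 Logarithms

We finally drop the restriction to multiplicative learners and use the known algorithms for fields. Over a fixed alphabet, a series recognized by a wta with $d$ states over a field can be learned with a number of queries and field operations polynomial in $d$ and $s$ [7, 12].

For strings, and hence for $\Delta_1$, we use the algorithm of [3]. Its queries have polynomial length, and its bounds hold at every moment of the run with $s$ the size of the largest counterexample so far.

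**Proposition 13.** *Let $g$ have infinite or prime order. Suppose that the learner can read the exponent of any stored power of $g$. Then every series of $\mathrm{Tot}(n,k)$ whose factors have powers of $g$ as weights can be learned with monomial hypotheses. The number of queries, logarithms, and operations in $\mathbb F_g$ is polynomial in $n$, $k$, and $s$.*

*Proof.* Define $f\colon T_\Sigma\to\mathbb F_g$ by $(\psi,t)=g^{(f,t)}$. In every factor, replace each state $q$ by a non-final state $q^0$ and a final state $q^1$. Replace a transition $\sigma(q_1,\dots,q_\rho)\to q$ of weight $g^e$ by

- $\sigma(q_1^0,\dots,q_\rho^0)\to q^0$ of weight $1$;
- $\sigma(q_1^0,\dots,q_\rho^0)\to q^1$ of weight $e$, omitted if $e=0$; and
- $\sigma(q_1^0,\dots,q_j^1,\dots,q_\rho^0)\to q^1$ of weight $1$, for each $j\in[1,\rho]$.

An accepting run selects one node and has the exponent used at that node as its weight. The disjoint union of these wta over $\mathbb F_g$ thus recognizes $f$ with at most $2kn$ states.

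We run the learner for fields on $f$ and answer its coefficient queries by taking logarithms. For a hypothesis $f'$, we submit the series that maps $t$ to $g^{(f',t)}$, or to $0$ if $(f',t)$ is a non-integral rational. This is a monomial hypothesis, and its counterexamples are exactly those of $f'$. □

**Corollary 14.** *Over the tropical semifield and $\Delta_1$, consider the series of $\mathrm{Tot}(2k^2+2k+1,\,k)$ whose factors have weights in $[0,2^k-1]$, where $k\geq2$. Multiplicative learners need $2^{k-2}$ steps for this class, already on counterexamples of size at most $k+2$. If the semifield addition $\min$ is also allowed as a step, then a number of steps polynomial in $k$ and $s$ suffices.*

*Proof.* For the lower bound, apply Proposition 6 with the parameters of Theorem 7(3) and with the integer $1$ as $g$.

For the upper bound, $\min$ and an equality test together compare two stored integers. The coefficient of a tree $t$ lies between $0$ and $k2^k\,\mathrm{size}(t)$. Binary search reads it in $\mathcal O(k+\log\mathrm{size}(t))$ steps, and Proposition 13 applies. □

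Over prime fields, logarithms are also necessary. Let $\mathcal G$ be any set of triples $(p,\pi,g)$ in which $p$ and $\pi$ are primes and $g\in\mathbb Z_p$ has multiplicative order $\pi$.

An *efficient learner for $\mathcal G$* is an ordinary randomized algorithm that receives a triple of $\mathcal G$, the numbers $n$ and $k$, and all queried coefficients in binary. We require the following.

- A monomial hypothesis is written as a list $b_1,\dots,b_M$ and a description of $v$, from which a fixed algorithm computes $v(t)$ in polynomial time.
- At every moment, the elapsed time is polynomial in $n$, $k$, $\log p$, and the size of the largest counterexample so far.
- For every teacher and every series of $\mathrm{Tot}(n,k)$ over $\Delta_1$ whose factors have powers of $g$ as weights, a hypothesis is approved with probability at least $1/2$.

**Theorem 15.** *An efficient learner for $\mathcal G$ exists if and only if logarithms to the base $g$ can be computed in randomized polynomial time for the triples of $\mathcal G$.*

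*Proof.* Logarithms can be verified, so their failure probability can be reduced by repetition. Proposition 13 then yields an efficient learner.

For the converse, we factorize a variant of the function of Naor and Reingold [15]. We embed the unknown logarithm as is customary for the representation problem [4].

*Parameters.* Let $L=\lceil\log_2p\rceil$, and let the learner take time at most $(n+k+L+s)^d$ for a constant integer $d$. Set $c=d+1$ and $k=L^c$. Let $N=2^\nu$ be the least power of $2$ exceeding both $k$ and $(2c+6)^d$, and let $n=cN+2$. All these numbers, and also $N^c$, are polynomial in $L$.

We use the trees $t_x$ of Sect. 4 for $r=1$ and $\ell=c\nu$. They have size at most $n$. As long as only they serve as counterexamples, the elapsed time is at most $((2c+6)N)^d<N^c$.

*The target.* Write $x\in\{0,1\}^{c\nu}$ as a sequence of blocks $x_1,\dots,x_c\in\{0,1\}^\nu$. For mappings $e_1,\dots,e_c\colon\{0,1\}^\nu\to\mathbb Z_\pi$, let
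$$y_x=g^{e_1(x_1)\cdots e_c(x_c)}.$$
Let $(\psi,t)=y_x$ if $t$ has a subtree $t_x$, which is then unique, and let $(\psi,t)=1$ otherwise.

Let $e_{j,i}(u)$ be the $i$th binary digit of $e_j(u)\in[0,\pi-1]$. Then
$$y_x=\prod_{i_1,\dots,i_c\in[0,L-1]}\Big(g^{2^{i_1+\dots+i_c}}\Big)^{e_{1,i_1}(x_1)\cdots e_{c,i_c}(x_c)} .$$
Each of these $k$ factors is computed by a total wta with at most $n$ states. The wta remembers the number and the part read so far of the current block. It moves to a sink if the selected digit is $0$ or the input has the wrong form. If it reads $\sigma$ immediately after passing all $c$ blocks, then it moves to the sink with weight $g^{2^{i_1+\dots+i_c}}$. All other weights are $1$. Thus $\psi\in\mathrm{Tot}(n,k)$.

*The simulation.* Given $g^\eta$, we seek $\eta$. Choose $j^*\in[1,c]$, the mappings $e_j$ for $j\neq j^*$, and two further mappings $e'$ and $e''$, all independently and uniformly. Let $e_{j^*}=e'+\eta e''$. We can compute $g^{e_{j^*}(u)}$ for every $u$, and hence every coefficient of $\psi$.

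We answer an equivalence query with the first $t_x$ on which the hypothesis is wrong, and we stop if there is none. With probability at least $1/2$ we stop in this way, holding a hypothesis with $M<N^c$ elements.

*Extracting the logarithm.* Elements $b_i=0$ have exponent $0$ on all $t_x$ and can be discarded. The $N^c$ vectors $v(t_x)$ are linearly dependent. In polynomial time we find integers $R(x)$ with greatest common divisor $1$ such that $\sum_xR(x)v(t_x)=0$. It follows that $\prod_xy_x^{R(x)}=1$. For $j\in[0,c]$ define, over $\mathbb Z_\pi$,
$$R_j(x_{j+1},\dots,x_c)=\sum_{x_1,\dots,x_j}R(x)\,e_1(x_1)\cdots e_j(x_j).$$
Then $R_0\neq0$ and $R_c=0$. Let $j$ be least with $R_j=0$. Fix the lexicographically first $x_{j+1},\dots,x_c$ for which $U=R_{j-1}(\,\cdot\,,x_{j+1},\dots,x_c)$ is nonzero. We have $\langle U,e_j\rangle=0$.

If $j=j^*$, then we can compute $U$, and
$$\langle U,e'\rangle+\eta\,\langle U,e''\rangle=0 .$$
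The tuple $(e_1,\dots,e_c)$ is independent of $(j^*,e'')$, and so are the run of the learner, $j$, and $U$. Hence, given that we stop, both $j=j^*$ and $\langle U,e''\rangle\neq0$ hold with probability $(1-1/\pi)/c$. Altogether we find $\eta$ with probability at least $1/(4c)$. The result can be verified, and repetition completes the proof. □

Two questions remain open. For arbitrary factors we have determined the exponent $\Theta(rk)$ only up to a constant factor. For total factors we do not know whether the cost in Theorem 12 can also be achieved as a running time.

## References

1. Dana Angluin. Learning regular sets from queries and counterexamples. *Inform. and Comput.*, 75(2):87–106, 1987.
2. Dana Angluin and Michael Kharitonov. When won't membership queries help? *J. Comput. System Sci.*, 50(2):336–355, 1995.
3. Amos Beimel, Francesco Bergadano, Nader H. Bshouty, Eyal Kushilevitz, and Stefano Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3):506–530, 2000.
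4. Stefan Brands. An efficient off-line electronic cash system based on the representation problem. Technical Report CS-R9323, CWI, 1993.
5. Frank Drewes, Johanna Högberg, and Andreas Maletti. MAT learners for tree series: an abstract data type and two realizations. *Acta Inform.*, 48(3):165–189, 2011.
6. Frank Drewes and Heiko Vogler. Learning deterministically recognizable tree series. *J. Autom. Lang. Combin.*, 12(3):332–354, 2007.
7. Amaury Habrard and Jose Oncina. Learning multiplicity tree automata. In *Proc. 8th Int. Colloquium Grammatical Inference*, volume 4201 of LNAI, pages 268–280. Springer, 2006.
8. Léo Henry, Mohammad Reza Mousavi, Thomas Neele, and Matteo Sammartino. Compositional active learning of synchronizing systems through automated alphabet refinement. In *Proc. CONCUR*, volume 348 of LIPIcs, article 20, 2025.
9. Rick Koenders and Joshua Moerman. Output-decomposed learning of Mealy machines. arXiv:2405.08647, 2024.
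10. Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.
11. Andreas Maletti. Learning deterministically recognizable tree series — revisited. In *Proc. 2nd Int. Conf. Algebraic Informatics*, volume 4728 of LNCS, pages 218–235. Springer, 2007.
12. Ines Marušić and James Worrell. Complexity of equivalence and learning for multiplicity tree automata. *J. Mach. Learn. Res.*, 16:2465–2500, 2015.
13. Ueli Maurer. Abstract models of computation in cryptography. In *Proc. Cryptography and Coding*, volume 3796 of LNCS, pages 1–12. Springer, 2005.
14. Joshua Moerman. Learning product automata. In *Proc. 14th Int. Conf. Grammatical Inference*, volume 93 of PMLR, pages 54–66, 2019.
15. Moni Naor and Omer Reingold. Number-theoretic constructions of efficient pseudo-random functions. *J. ACM*, 51(2):231–262, 2004.
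16. Jacob T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*, 27(4):701–717, 1980.
17. Victor Shoup. Lower bounds for discrete logarithms and related problems. In *Proc. EUROCRYPT*, volume 1233 of LNCS, pages 256–266. Springer, 1997.
18. Sergey A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.*, 4:240–243, 1963.
19. Karl Zsigmondy. Zur Theorie der Potenzreste. *Monatsh. Math. Phys.*, 3:265–284, 1892.
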